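# CONSISTENCY OF NEWTON'S RECURSIVE ESTIMATE WITHOUT TAIL CONDITIONS

Claude

*Autonomous unpublished manuscript*

Tokdar, Martin and Ghosh [*Ann. Statist.* **37** (2009) 2502–2522] proved that Newton's recursive estimate of a mixing distribution is strongly consistent under a uniform bound on likelihood ratios. For the usual sampling densities, this bound confines the parameter to a compact set. We replace it by conditions that involve only the sampling density and the initial guess, and that hold on unbounded parameter spaces. As a consequence, with one fixed initial guess, the estimate is strongly consistent at every mixing distribution, however heavy its tails, in normal and Poisson mixtures of any dimension, in log-concave location mixtures on the line, and in gamma and uniform scale mixtures. The estimated mixture density is likewise consistent in every regular one-parameter exponential family. The same conclusions hold for the permutation-averaged estimate.

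**1. Introduction.** In empirical Bayes analysis, deconvolution and shape-constrained density estimation, the object of interest is the distribution of a variable that is not observed. A bound on that variable is seldom known, and its tails are difficult to assess from indirect data. An estimate of its distribution should therefore be consistent without such knowledge. The nonparametric maximum likelihood estimate has this property in the standard models [12]. Here we establish it for the one-pass estimate of Newton [10], also called predictive recursion.

Let $X_1,X_2,\ldots$ be independent with common density

$$p(x)=\int_\Theta p(x|\theta)F(d\theta),\tag{1}$$

where $p(x|\theta)$ is a known, jointly measurable density with respect to a $\sigma$-finite measure $\nu$ on $\mathcal X$, and $F$ is an unknown probability measure.

RECURSIVE ALGORITHM. Choose a probability measure $F_0$ on $\Theta$ and deterministic weights $w_i\in(0,1)$. Writing $p_i(x)=\int p(x|\theta)F_i(d\theta)$, set

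$$F_i(d\theta)=\{1-w_i+w_iL_i(\theta)\}F_{i-1}(d\theta),\qquad L_i(\theta)=\frac{p(X_i|\theta)}{p_{i-1}(X_i)}.\tag{2}$$

After $n$ observations, $F_n$ estimates $F$ and $p_n$ estimates $p$.

Ghosh and Tokdar [5] proved consistency for finite $\Theta$. The first general theorem is that of Tokdar, Martin and Ghosh [14]. They assume $\sum w_i=\infty$, $\sum w_i^2<\infty$ and

$$\sup_{\theta_1,\theta_2,\theta_3}\int\left(\frac{p(x|\theta_1)}{p(x|\theta_2)}\right)^2p(x|\theta_3)\,\nu(dx)<\infty,\tag{3}$$

and conclude that $p_n\to p$ almost surely. Under identifiability and mild regularity, $F_n\to F$ weakly as well. Condition (3) fails for each of their three examples (normal, gamma and Poisson) when $\theta$ ranges over the whole parameter space.

Later work, surveyed in [8], retains restrictions of this kind. Martin and Tokdar [9] treat misspecified models and obtain rates, under compactness and a version of (3). Dixit and Martin [2] take $\Theta$ compact and $w_i=a/(i+1)$ with $a<2/9$, and weaken (3) to $\sup_\theta\int\{p(x|\theta)/p_0(x)\}^2p(x)\,\nu(dx)<\infty$. On an unbounded $\Theta$ this would restrict the tails of $F$. The recent frequentist results of Favaro and Fortini [3, 4] on deconvolution and Poisson mixtures also assume a compact $\Theta$.

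We prove strong consistency with no support bound, moment condition or entropy condition on $F$, and without assuming that $F$ has a density. For example, take $w_i=(i+1)^{-\gamma}$ with $1/2<\gamma\le1$. Then $\|p_n-p\|_1\to0$ and $F_n\to F$ weakly, almost surely, for *every* $F$ in each of the following cases:

- normal location mixtures on $\mathbb R^d$, or log-concave location mixtures on $\mathbb R$, with $F_0$ normal;
- Poisson mixtures on $[0,\infty)^d$, with $F_0$ a product of gamma distributions;
- gamma or uniform scale mixtures on $(0,\infty)$, with $F_0$ log-normal.

The argument of [14] follows the Kullback–Leibler (KL) divergences of $F_n$ from $F$ and of $p_n$ from $p$. In our setting both may be infinite for all $n$. Simply discarding the tails introduces an error equal to the tail probability, which may decay arbitrarily slowly. Our main step is a localization whose error is instead the probability of a single shell of the sample space. Because the shells are disjoint, one of them is always light enough.

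Three earlier ideas are used. The telescoping of log densities comes from [5, 14]. The pathwise bound (10) below is a version of one used by Orseau, Lattimore and Legg [11], who study (2) under the name Soft-Bayes. Comparing an iteration with its own past is a device of Zhang [16] and Shamir and Zhang [13], and passing a good iterate along dyadic blocks is due to Jain, Nagaraj and Netrapalli [7].

Section 2 proves the general theorem and Section 3 extends it to the permutation average. Section 4 treats the examples, with one proof deferred to the Appendix. Section 5 describes what remains open.

**2. Consistency of Newton's estimate.** Write $P$ and $P_\theta$ for the laws with densities $p$ and $p(\cdot|\theta)$, and put $p_G(x)=\int p(x|\theta)G(d\theta)$. We use the convention $0/0=0$. In the following assumptions, $B$, $c$ and $N$ are positive constants and $\varepsilon_j\ge0$ satisfies $\varepsilon_j^{1/j}\to0$.

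B1. $\sum_i w_i=\infty$ and $i^{1/2}w_i\to0$.

B2. $\Theta$ is partitioned into countably many measurable cells. For each cell $C$ there is a probability measure $H_C$ on $\Theta$ such that
$$\int\frac{p(x|\theta)^2}{p_{H_C}(x)}\,\nu(dx)\le B\qquad\text{for all }\theta\in C.$$

B3. There are sets $\Theta_1\subset\Theta_2\subset\cdots$ with union $\Theta$ such that $\Theta_j$ is a union of at most $e^{cj}$ cells, and $H_C\le\exp(e^{cj})F_0$ for each of these cells.

B4. There are measurable sets $\mathcal X_1\subset\mathcal X_2\subset\cdots$ such that $P_\theta(\mathcal X_j)\to1$ for every $\theta$, and $P_\theta(\mathcal X_j)\le\varepsilon_j$ for $\theta\notin\Theta_j$.

B5. For each $j$ there is a family $\mathscr D_j$ of at most $N$ measurable subsets of $\Theta$, each of $F_0$-measure at least $\exp(-e^{cj})$, with the following property. For every $x\notin\mathcal X_{j+1}$, some $D\in\mathscr D_j$ satisfies
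$$p(x|\theta)\le\varepsilon_j\,p(x|\theta')\qquad\text{for all }\theta\in\Theta_j,\ \theta'\in D.$$

Every nonincreasing sequence of weights allowed in [14] satisfies B1. Assumption B2 is a local form of (3). Assumption B3 limits the growth of the parameter space and prevents $F_0$ from being extremely thin. By B4, distant parameters rarely produce central observations. By B5, central parameters explain distant observations poorly.

If $\sup_\theta\int p(x|\theta)^2/p_0(x)\,\nu(dx)<\infty$, then B2–B5 hold with a single cell, $H_\Theta=F_0$, $\Theta_j=\Theta$ and $\mathcal X_j=\mathcal X$. This includes (3), as is seen by taking $\theta_3=\theta_2$ and using Jensen's inequality.

None of B1–B5 involves $F$. All we ask of $F$ is that

$$\inf\{\|p-p_H\|_1: H\text{ a probability measure},\ H\ll F_0\}=0.\tag{4}$$

Since $F_n\ll F_0$, this is necessary for $L_1$ consistency. It is automatic in all our examples; see Corollary 7. Note also that B2 and B3 give $p_0>0$ $P$-almost everywhere, so that (2) is almost surely well defined.

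Assume B1–B5 and (4) for the rest of this section. We measure time by $W_n=\sum_{i\le n}w_i$. By B1, $W_n\to\infty$, $W_n=o(n^{1/2})$ and $w_nW_n\to0$. Moreover, for some constant $c_0\ge0$,

$$-\sum_{i\le n}\log(1-w_i)\le2W_n+c_0.\tag{5}$$

Let $t$ run through the powers of two. We shall treat together all $n$ with $t\le W_n<2t$. Limits below are taken as $t\to\infty$, and all inequalities are asserted for sufficiently large $t$. In particular, $W_t\le t^{1/2}$, and $w_i\le i^{-1/2}$ for $i>t$.

Put $M=t^{1/60}$. The number of integers $j$ with $\frac12\log M\le cj\le\log M$ is of order $\log t$. The corresponding shells $\mathcal X_{j+1}\setminus\mathcal X_j$ are disjoint, and their total $P$-probability tends to zero by B4. We can therefore choose among them a nonrandom $j=j(t)$ with

$$\sigma:=P(\mathcal X_{j+1}\setminus\mathcal X_j)=o(1/\log t).\tag{6}$$

Write $I=\mathcal X_j$ and $J=\Theta_j$. Then $e^{cj}\le M$, $\varepsilon_j\le t^{-2}$ and $P(I)\to1$. For a probability measure $G$ on $\Theta$, let $q_G=\max(p_G,p/M)$ and define the localized error

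$$\ell(G)=\int_Ip\log\frac p{q_G}\,d\nu+G(J)-P(I)+\frac2M.\tag{7}$$

This is finite for every $G$. Finally, let $\rho=1/(\log M-1)$.

LEMMA 1. *For every $G$ we have $\ell(G)\ge0$ and*

$$P(I\cap\{p_G\le p/M\})\le\rho\,\ell(G),\tag{8}$$

$$\|p-p_G\|_1\le2P(I^c)+2/M+4\ell(G)^{1/2}.\tag{9}$$

PROOF. By B4, $\int_Iq_G\,d\nu\le G(J)+\varepsilon_j+1/M\le G(J)+2/M$. Hence

$$\ell(G)\ge\int_I\{p\log(p/q_G)-p+q_G\}\,d\nu.$$

The integrand is everywhere at least $(p^{1/2}-q_G^{1/2})^2$, and it is at least $p/\rho$ where $p_G\le p/M$. This gives nonnegativity and (8). For (9), use $\|p-p_G\|_1=2\int(p-p_G)_+d\nu$. On $I^c$ the integrand is at most $p$. On $I$ it is at most $p/M+2p^{1/2}|p^{1/2}-q_G^{1/2}|$, and the Cauchy–Schwarz inequality applies. □

The next lemma bounds the mean of a truncated likelihood ratio from below. It must hold for an arbitrary $H$, because $H$ will later be an earlier iterate.

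LEMMA 2. *Let $G$ and $H$ be probability measures, with $p_G>0$ $P$-almost everywhere. Then*

$$\int_{\mathcal X}\int_J\min\left\{\frac{p(x|\theta)}{p_G(x)},M^7\right\}H(d\theta)P(dx)\ \ge\ P(I)+\int_Ip\log\frac{q_H}{q_G}\,d\nu-\rho\,\ell(H)-\frac{B+4}M.$$

PROOF. Let $Q$ be the average of $p_{H_C}$ over the at most $M$ cells in $J$. By B2, $\int p(x|\theta)^2/Q(x)\,\nu(dx)\le BM$ for $\theta\in J$. Put

$$E=\{Q>M^3p\},\qquad g(x)=\int_Jp(x|\theta)\,1\{p(x|\theta)\le M^3Q(x)\}\,H(d\theta).$$

Then $P(E)\le M^{-3}$ and $0\le g\le p_H$. By B4 and Markov's inequality,

$$\int_I(p_H-g)\,d\nu\le\varepsilon_j+B/M^2\le(B+1)/M^2.$$

If $x\notin E$ and $p(x|\theta)\le M^3Q(x)$, then $p(x|\theta)\le M^7q_G(x)$. Also $q_G\ge p_G$ and $p/q_G\le M$. The left side of the asserted inequality is therefore at least

$$\int_{I\setminus E}\frac{p\,g}{q_G}\,d\nu\ \ge\ \int_{I\setminus E}\frac{p\,p_H}{q_G}\,d\nu-\frac{B+1}M.$$

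Wherever $p>0$,

$$\frac{p_H}{q_G}\ge1+\log\frac{q_H}{q_G}-1\{p_H\le p/M\}.$$

Indeed, if $p_H>p/M$ this is $y\ge1+\log y$. Otherwise $q_H\le q_G$ and the right side is nonpositive. By (8), the indicator contributes at most $\rho\ell(H)$ to the integral.

It remains to extend the range of integration from $I\setminus E$ to $I$. Since $1+\log y\le2y^{1/2}$ and $\int q_H\,d\nu\le2$,

$$\int_{I\cap E}p\left(1+\log\frac{q_H}{q_G}\right)d\nu\le2\int_E(Mp\,q_H)^{1/2}d\nu\le2\{2MP(E)\}^{1/2}\le\frac3M.\qquad\square$$

We next control the mass that distant observations place inside $J$. Let $\pi_i=\int_JL_i\,dF_{i-1}$ be the posterior probability of $J$ at step $i$, and put $Z_i=\pi_i\,1\{X_i\notin\mathcal X_{j+1}\}$. Whenever $Z_i$ is appreciable, the mass of a set in $\mathscr D_j$ is multiplied by a large factor, and this cannot happen often.

LEMMA 3. *If $m<n$ and $W_n\le2t$, then*

$$\sum_{i=m+1}^nw_iZ_i\le10Nt\max\Big(\varepsilon_j,\ \sup_{i>m}w_i\Big).$$

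PROOF. For $D\in\mathscr D_j$ let $L_i(D)=\int_DL_i\,dF_{i-1}/F_{i-1}(D)$. By (2),

$$F_i(D)\ge(1-w_i)\{1+w_iL_i(D)\}F_{i-1}(D).$$

Since $F_n(D)\le1$ and $F_0(D)\ge e^{-M}$, (5) yields

$$\sum_{i\le n}\log\{1+w_iL_i(D)\}\le M+2W_n+c_0\le5t.\tag{10}$$

If $X_i\notin\mathcal X_{j+1}$, then B5 gives $\pi_i\le\varepsilon_jL_i(D)$ for some $D\in\mathscr D_j$. For that $D$,

$$w_iZ_i\le\min\{w_i,\ \varepsilon_jw_iL_i(D)\}\le2\max(w_i,\varepsilon_j)\log\{1+w_iL_i(D)\},$$

because $\min(1,y)\le2\log(1+y)$ for $y\ge0$. Sum over $i$ and $D$, and apply (10). □

We also need one measure with small error that is not too far from $F_0$.

LEMMA 4. *There are nonrandom probability measures $H^*=H^*_t$ with $H^*\le e^MF_0$ and $\ell(H^*)\to0$.*

PROOF. Fix $\delta\in(0,1/2)$. By (4) and truncation, there is a probability measure $H_1$ with $dH_1/dF_0$ bounded and $\|p-p_{H_1}\|_1\le\delta^4$. Put

$$H_2=\sum_{C\subset J}F(C)H_C+F(J^c)F_0,\qquad H=(1-\delta)H_1+\delta H_2.$$

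By B3, $H\le e^MF_0$ for large $t$.

Let $u(x)=\int_Jp(x|\theta)F(d\theta)$, and let $C(\theta)$ be the cell containing $\theta$. The Cauchy–Schwarz inequality gives

$$u(x)^2\le p_{H_2}(x)\int_J\frac{p(x|\theta)^2}{p_{H_{C(\theta)}}(x)}F(d\theta)$$

for almost every $x$, so $\int u^2/p_{H_2}\,d\nu\le B$. Furthermore, $0\le p-u\le p$ and $\int_I(p-u)\,d\nu\le\varepsilon_j$. As $q_H\ge\max(\delta p_{H_2},p/M)$, it follows that

$$\int_I\frac{p^2}{q_H}\,d\nu\le\frac{2B}\delta+2M\varepsilon_j\le\frac{3B}\delta.$$

The set $A=\{p_{H_1}<(1-\delta)p\}$ has $P(A)\le\delta^3$. Off $A$ we have $\log(p/q_H)\le-2\log(1-\delta)\le4\delta$. On $A$, the bound $\log y\le2y^{1/2}$ gives

$$\int_{I\cap A}p\log\frac p{q_H}\,d\nu\le2\left\{P(A)\int_I\frac{p^2}{q_H}\,d\nu\right\}^{1/2}\le2(3B)^{1/2}\delta.$$

Thus $\limsup_t\ell(H)\le\{4+2(3B)^{1/2}\}\delta$. Since $\delta$ is arbitrary, the infimum of $\ell$ over probability measures below $e^MF_0$ tends to zero. □

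These bounds combine into a comparison that holds simultaneously over all time intervals. Define

$$\alpha=\sigma+\frac{B+6}M,\qquad\beta_m=10Nt\max\Big(\varepsilon_j,\ \sup_{i>m}w_i\Big)+\frac{2\log m}{m^{1/4}}.$$

By (6), $\alpha=o(1/\log t)$.

LEMMA 5. *With probability one, for all large $t$ and all $m,n$ with $t\le m<n$ and $W_n\le2t$,*

$$\sum_{i=m+1}^nw_i\{\ell(F_{i-1})-(1+\rho)\ell(F_m)-\alpha\}\le\beta_m,\tag{11}$$

$$\sum_{i=t+1}^nw_i\{\ell(F_{i-1})-(1+\rho)\ell(H^*)-\alpha\}\le\beta_t+4t^{1/2}.\tag{12}$$

PROOF. Let $(m,H)$ be either $(m,F_m)$ with $m\ge t$, or $(t,H^*)$. In both cases $H\le\Lambda F_m$, with $\Lambda=1$ in the first and, by (5), $\log\Lambda=M+2W_t+c_0$ in the second. All sums below run over $m<i\le n$.

Apply $\log y\le\log\Lambda+y/\Lambda-1$ to $y=dF_n/dF_m=\prod(1-w_i+w_iL_i)$, and integrate over $J$ with respect to $H$. This gives

$$\sum\int_J\log(1-w_i+w_iL_i)\,dH\le\Delta+F_n(J)-F_m(J),\tag{13}$$

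where $\Delta=0$ in the first case and $\Delta=1+\log\Lambda\le4t^{1/2}$ in the second. By (2),

$$F_n(J)-F_m(J)=\sum w_i\{\pi_i-F_{i-1}(J)\}\le\sum w_i\big[1\{X_i\in\mathcal X_{j+1}\}+Z_i-F_{i-1}(J)\big].$$

On the left of (13), replace $L_i$ by $\min(L_i,M^7)$ and use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. The quadratic term is at most $w_i^2M^{14}\le w_i/M$. With

$$Y_i=\int_J\min(L_i,M^7)\,dH-1\{X_i\in\mathcal X_{j+1}\},$$

we obtain

$$\sum w_i\{Y_i+F_{i-1}(J)-H(J)-1/M\}\le\Delta+\sum w_iZ_i.\tag{14}$$

Let $\mathscr F_i=\sigma(X_1,\ldots,X_i)$. The measure $H$ is $\mathscr F_m$-measurable, and $P(\mathcal X_{j+1})=P(I)+\sigma$. Hence Lemma 2 and (7) give

$$\mathbb E[Y_i|\mathscr F_{i-1}]+F_{i-1}(J)-H(J)\ge\ell(F_{i-1})-(1+\rho)\ell(H)-\sigma-\frac{B+4}M.\tag{15}$$

Put $\xi_i=\mathbb E[Y_i|\mathscr F_{i-1}]-Y_i$. Since $|Y_i|\le M^7$, Hoeffding's lemma [6] gives $\mathbb E[e^{s\xi_i}|\mathscr F_{i-1}]\le\exp(s^2M^{14}/2)$ for all real $s$. Therefore

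$$\exp\Big\{m^{1/4}\sum w_i\xi_i-\tfrac12m^{1/2}M^{14}\sum w_i^2\Big\},\qquad n\ge m,$$

is a nonnegative supermartingale starting at one. By the maximal inequality, it stays below $m^2$ except on an event of probability at most $m^{-2}$. Recall that $w_i\le m^{-1/2}$ and $m^{-1/4}M^{14}\le1/M$. Outside the exceptional event we thus have, for all $n>m$,

$$\sum w_i\xi_i\le\frac{W_n-W_m}M+\frac{2\log m}{m^{1/4}}.\tag{16}$$

For a given $t$, the exceptional probabilities of all the pairs add up to at most $t^{-2}+\sum_{m\ge t}m^{-2}\le3/t$. This is summable over powers of two. By the Borel–Cantelli lemma, almost surely (16) holds for every pair once $t$ is large. Now combine (14)–(16) with Lemma 3. □

We can now prove the main result.

THEOREM 6. *Under* B1–B5, *$\|p_n-p\|_1\to0$ almost surely for every mixing distribution $F$ that satisfies* (4).

PROOF. Work on the event of Lemma 5. Apply (12) with the largest $n$ such that $W_n\le t/2$. Since $\beta_t=O(t^{1/2})$, Lemma 4 gives

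$$\sum_{i=t+1}^nw_i\ell(F_{i-1})=o(t).$$

The terms are nonnegative, and those with $W_{i-1}\ge t/4$ carry total weight at least $t/4-2$. Hence

$$a_t:=\min\{\ell(F_m):t/4\le W_m\le t/2\}\to0.$$

If $W_m\ge t/4$, then $m>t$, and $tw_i\le4w_iW_i$ for all $i>m$. Since $w_iW_i\to0$, it follows that $\beta:=\sup\{\beta_m:W_m\ge t/4\}\to0$.

Now fix $\eta\in(0,1)$, and take $t$ so large that $w_i\le\eta/2$ for $i>t$. For any $n$ with $t\le W_n<2t$, define

$$b(s)=\min\{\ell(F_m):m\le n,\ W_m\ge t/4,\ W_n-W_m\le s\}.$$

This is nonincreasing in $s$, and $b(s)\le a_t$ for $s\ge2t$. We claim that

$$b(s)\le(1+4\rho)\,b(2s)+4\alpha+2\beta/s\qquad\text{for }s\ge\eta.\tag{17}$$

Let $m$ attain the minimum $b(2s)$. If $W_n-W_m\le s$, then $b(s)=b(2s)$ and (17) holds. Otherwise, consider the differences $\ell(F_{i-1})-\ell(F_m)$ for $m<i\le n$. All are nonnegative. Those with $W_n-W_{i-1}\le s$ are at least $b(s)-b(2s)$, and their weights $w_i$ add up to at least $s-\eta/2\ge s/2$. So (11) gives

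$$\frac s2\{b(s)-b(2s)\}\le2s\{\rho\,b(2s)+\alpha\}+\beta,$$

which is (17).

Iterate (17) over $s=\eta,2\eta,\ldots,2^{r-1}\eta$, where $r=\lceil\log_2(2t/\eta)\rceil$. The result is

$$b(\eta)\le(1+4\rho)^r\,(a_t+4r\alpha+4\beta/\eta).$$

Here $r\rho$ is bounded and $r\alpha\to0$. Thus $b(\eta)\to0$, uniformly over the $n$ considered.

Finally, $\|p_i-p_{i-1}\|_1\le2w_i$. Applying (9) at an index that attains $b(\eta)$, we get

$$\|p_n-p\|_1\le2\eta+2P(I^c)+2/M+4b(\eta)^{1/2}.$$

Every large $n$ satisfies $t\le W_n<2t$ for some large power of two $t$. Hence $\limsup_n\|p_n-p\|_1\le2\eta$, and $\eta$ is arbitrary. □

The passage to the mixing distribution follows the tightness argument of [14, Theorem 3].

COROLLARY 7. *Assume* B1–B5. *Suppose that $\Theta$ is a separable metric space, $F_0$ has full support and $\theta\mapsto p(\cdot|\theta)$ is continuous in $L_1$. Then, for every $F$, $\|p_n-p\|_1\to0$ almost surely. If also each $\Theta_j$ is relatively compact and $G\mapsto p_G$ is injective, then $F_n\to F$ weakly, almost surely.*

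PROOF. Given $\delta>0$, cover $\Theta$ by countably many nonempty open sets $O_k$, on each of which the sampling densities are within $\delta$ of one another in $L_1$. Choose a measurable partition of $\Theta$ into sets $A_k\subset O_k$. Then $H=\sum_kF(A_k)F_0(\cdot\,|O_k)$ satisfies $\|p-p_H\|_1\le\delta$. So (4) holds and Theorem 6 applies.

For the second assertion, let $G_n$ be any sequence with $p_{G_n}\to p$ in $L_1$. By B4, $\liminf_nG_n(\Theta_j)\ge P(\mathcal X_j)-\varepsilon_j$, so the sequence is tight. For each measurable $A$, the function $\theta\mapsto P_\theta(A)$ is bounded and continuous. Every weak limit point $G$ therefore has $p_G=p$, and so $G=F$. □

REMARK 8. The $L_1$ distance cannot be replaced by the KL divergence at this level of generality. Take a normal location mixture with $F_0$ normal and $F$ Cauchy, a case covered by Theorem 10 below. Each $dF_n/dF_0$ is bounded, so $p_n$ has at most Gaussian tails and $\int p\log(p/p_n)\,d\nu=\infty$ for every $n$.

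**3. Averaging over permutations.** Let $\bar F_n$ be the average of the $n!$ estimates obtained by reordering $X_1,\ldots,X_n$, and let $\bar p_n$ be its mixture density. Convergence of $\bar F_n$ in probability is proved under (3) in [14, Theorem 5]. Favaro and Fortini [3, Section 4.3] strengthen the mode of convergence in a deconvolution model with compact $\Theta$. Theorem 6 transfers to $\bar F_n$ by a classical argument on conditional expectations, found in Blackwell and Dubins [1].

THEOREM 9. *Theorem 6 and Corollary 7 remain true with $\bar p_n$ and $\bar F_n$ in place of $p_n$ and $F_n$.*

PROOF. Let $V_n=\|p_n-p\|_1\le2$, and let $\mathscr E_n$ be the $\sigma$-algebra of events invariant under permutations of the first $n$ observations. For $n\ge k$, convexity gives

$$\|\bar p_n-p\|_1\le\mathbb E[V_n|\mathscr E_n]\le\mathbb E\Big[\sup_{i\ge k}V_i\,\Big|\,\mathscr E_n\Big].$$

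The $\mathscr E_n$ decrease. By the reverse martingale theorem, the right side converges almost surely to a variable with mean $\mathbb E\sup_{i\ge k}V_i$. This mean tends to zero as $k\to\infty$, by Theorem 6 and dominated convergence. Hence $\|\bar p_n-p\|_1\to0$ almost surely. For weak convergence, take $G_n=\bar F_n$ in the proof of Corollary 7. □

**4. Examples.** We now verify B2–B5 on full parameter spaces. The weights satisfy B1 throughout. By Theorem 9, each convergence statement also holds for the permutation average.

4.1. *Normal and Poisson mixtures.* For an integer vector $z$, let $C_z=z+[0,1)^d$.

THEOREM 10. *Let $p(\cdot|\theta)$ be the normal density with mean $\theta\in\Theta=\mathbb R^d$ and identity covariance, or the product of Poisson densities with mean vector $\theta\in\Theta=[0,\infty)^d$. Suppose that $F_0$ has full support and that, for some $\kappa>0$,*

$$F_0(C_z)\ge\exp\{-\kappa(1+|z|)^\kappa\}\qquad\text{for all }z\in\mathbb Z^d\cap\Theta.\tag{18}$$

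*Then, for every probability measure $F$ on $\Theta$, almost surely $\|p_n-p\|_1\to0$ and $F_n\to F$ weakly.*

PROOF. Both families are continuous in $L_1$. Both are identifiable, by uniqueness of Fourier and Laplace transforms respectively. Take the cubes $C_z$ as cells, put $R=R_j=(14d)^j$, and let

$$\mathcal X_j=\mathcal X\cap[-R,R]^d,\qquad\Theta_j=\Theta\cap[-2R,2R)^d.$$

Below, each $H_C$ is $F_0$ conditioned on a cube, and each member of $\mathscr D_j$ is a cube. All the cubes used at level $j$ lie within distance $O(R)$ of the origin. The counting and mass requirements in B3 and B5 therefore follow from (18) for large $c$.

In the normal case, $\int p(x|\theta)^2/p(x|\theta')\,dx=e^{|\theta-\theta'|^2}$. By Jensen's inequality, B2 holds with $H_{C_z}=F_0(\cdot\,|C_z)$ and $B=e^d$. Assumption B4 holds with $\varepsilon_j=e^{-R^2/2}$.

Let $\mathscr D_j$ consist of the $2d$ cubes $C_z$ with $z=\pm4dR\,e_k$, where the $e_k$ are the coordinate vectors. If $x\notin\mathcal X_{j+1}$, then $\|x\|_\infty>14dR$. Choose the cube for which $x\cdot z=4dR\|x\|_\infty$. For $\theta\in\Theta_j$ and $\theta'$ in that cube,

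$$\log\frac{p(x|\theta')}{p(x|\theta)}\ge x\cdot(\theta'-\theta)-\frac{|\theta'|^2}2\ge(4dR-d-2dR)\|x\|_\infty-\frac{(5dR)^2}2\ge R^2.$$

This is B5.

In the Poisson case, $\sum_xp(x|\theta)^2/p(x|\theta')=\exp\{\sum_k(\theta_k-\theta'_k)^2/\theta'_k\}$. So B2 holds with $H_{C_z}=F_0(\cdot\,|C_{z+(1,\ldots,1)})$ and $B=e^{4d}$. If $\theta_k\ge2R$, the $k$th coordinate is at most $R$ with probability at most $2^Re^{-\theta_k/2}\le(2/e)^R$. This gives B4 with $\varepsilon_j=(2/e)^R$.

Let $\mathscr D_j$ consist of the single cube with $z=(6R,\ldots,6R)$. For $x\notin\mathcal X_{j+1}$, $\theta\in\Theta_j$ and $\theta'$ in that cube,

$$\frac{p(x|\theta)}{p(x|\theta')}\le3^{-\sum_kx_k}\,e^{\sum_k\theta'_k}\le e^{-14dR+7dR}\le\varepsilon_j.$$

This is B5. Corollary 7 now applies in both cases. □

4.2. *Mixtures with monotone likelihood ratio.* In one dimension, the required localization follows from the order structure. Let $\mathcal X\subset\mathbb R$ be a Borel set and $\Theta$ an interval, and suppose that

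$$p(x'|\theta)\,p(x|\theta')\le p(x|\theta)\,p(x'|\theta')\qquad\text{for }x\le x',\ \theta\le\theta'.\tag{19}$$

Write $v(\theta,\theta')=\frac12\|p(\cdot|\theta)-p(\cdot|\theta')\|_1$. A *grid* is an increasing sequence $(\tau_i)$ in $\Theta$ such that $a\le v(\tau_i,\tau_{i+1})\le1/12$ for some $a>0$ and all $i$, and such that one of the following holds for the intervals $C_i=[\tau_i,\tau_{i+1})$.

- *Two-sided case.* The index runs over $\mathbb Z$ and the $C_i$ cover $\Theta$.
- *One-sided case.* The index runs over $i\ge0$, the $C_i$ cover $\Theta\cap[\tau_0,\infty)$, and $\mathcal X$ has a least point $x_0$ with $P_\theta(\{x_0\})>0$ for all $\theta$.

THEOREM 11. *Suppose that the sampling densities satisfy* (19), *are continuous in $L_1$ and admit a grid. Let $F_0$ have full support, with $F_0(C_i)\ge\exp\{-\kappa(1+|i|)^\kappa\}$ for some $\kappa>0$ and all $i$. Then* B2–B5 *hold, and $\|p_n-p\|_1\to0$ almost surely for every $F$. If the grid is two-sided and the mixture is identifiable, then also $F_n\to F$ weakly, almost surely.*

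The proof is in the Appendix.

COROLLARY 12. (a) *Let $p(x|\theta)=\varphi(x-\theta)$ for $\theta\in\mathbb R$, where $\varphi$ is a log-concave density. Let $F_0$ have a Lebesgue density bounded below by $\exp\{-\kappa(1+|\theta|)^\kappa\}$. Then, for every $F$, almost surely $\|p_n-p\|_1\to0$ and $F_n\to F$ weakly.*

(b) *Let $p(x|\theta)=e^{\theta x-\psi(\theta)}$ be a nondegenerate one-parameter exponential family whose natural parameter space $\Theta$ is open. There is an initial guess $F_0$ such that, for every $F$, $\|p_n-p\|_1\to0$ almost surely.*

PROOF. (a) Log-concavity gives (19), and translation is continuous in $L_1$. For small $h>0$, the points $\tau_i=ih$ form a two-sided grid. A log-concave density has exponentially bounded tails, so its characteristic function is analytic near the real axis and has isolated zeros. This gives identifiability, and Theorem 11 applies.

(b) Take $\mathcal X$ to be the support of $\nu$. Condition (19) is immediate, and $L_1$ continuity follows from Scheffé's theorem.

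Suppose that $\nu$ has no atom at $\sup\mathcal X$, as is the case when $\sup\mathcal X=\infty$. Then $p(x|\theta')\to0$ for almost every $x$ as $\theta'\uparrow\sup\Theta$. If $\sup\Theta$ is finite, this holds because $\psi(\theta')\to\infty$ by Fatou's lemma. If it is infinite, it holds because $\psi(\theta')-\theta'x\to\infty$ for $x<\sup\mathcal X$. Hence $v(\theta,\theta')\to1$ for each fixed $\theta$. Starting from any $\tau_0$, we can therefore choose $\tau_{i+1}>\tau_i$ successively with $v(\tau_i,\tau_{i+1})=1/12$. By continuity, these points do not accumulate in $\Theta$. The same construction works to the left if there is no atom at $\inf\mathcal X$.

Thus a grid exists, possibly after changing the signs of $x$ and $\theta$, unless both ends of $\mathcal X$ are atoms. When a grid exists, take any $F_0$ of full support with $F_0(C_i)$ at least a fixed multiple of $2^{-|i|}$, and apply Theorem 11.

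If both ends $x_0$ and $x_1$ are atoms, then (19) gives $p(x|\theta)\min_kP_{\theta'}(\{x_k\})\le p(x|\theta')$ for all $x,\theta,\theta'$. Integrating over $\theta'$ with respect to $F_0$ shows that $p(x|\theta)/p_0(x)$ is bounded. So B2–B5 hold with a single cell, and Corollary 7 applies to any $F_0$ of full support. □

4.3. *Scale mixtures and monotone densities.* The recursion commutes with taking logarithms of $x$ and $\theta$. This turns the gamma family with fixed shape $\lambda>0$ and unknown scale into a location family with $\varphi(z)\propto\exp(\lambda z-e^z)$. It turns the $\mathrm{Unif}(0,\theta)$ family into one with $\varphi(z)=e^z1\{z<0\}$. Both densities are log-concave, so Corollary 12(a) applies with a log-normal $F_0$.

Every nonincreasing density on $(0,\infty)$ is a scale mixture of uniforms [15]. Newton's estimate is therefore strongly $L_1$ consistent for every such density, bounded or not. In [2], the scale is restricted to a compact interval, which in general leaves an asymptotic bias.

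**5. Discussion.** For the classical sampling densities, strong consistency of the recursion requires no assumption on the mixing distribution. The conditions that remain concern the weights and the initial guess, both of which the user chooses. The algorithm itself is unchanged, since the truncations and the light shell appear only in the proof.

Several limitations remain. We do not know whether full support of $F_0$ alone suffices. In a scale family, for instance, Corollary 12(a) admits log-normal and half-Cauchy initial guesses, but not a gamma one. The verification of B4 and B5 does not extend to location families with polynomial tails, such as the Student family. Assumption B1 omits some nonmonotone square-summable weights that [14] allows under (3). Finally, we have treated only correctly specified mixtures and have given no rate of convergence.

## APPENDIX: PROOF OF THEOREM 11

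We treat a two-sided grid first. Call $U\subset\mathcal X$ an *upper set* if it contains every point of $\mathcal X$ lying above one of its members. Upper sets are totally ordered by inclusion. By (19), $P_\theta(U)$ is nondecreasing in $\theta$ for each upper set $U$. Integrating (19) in one variable gives

$$p(x|\theta)\,P_{\theta'}(A)\le p(x|\theta')\,P_\theta(A)\tag{20}$$

whenever $\theta\le\theta'$ and $A\subset(-\infty,x]$, and also whenever $\theta\ge\theta'$ and $A\subset[x,\infty)$.

*Verification of* B2. Take the $C_i$ as cells. Let $\theta'\in C_{i-1}$, $\theta\in C_i$ and $\theta''\in C_{i+1}$, and let $x^*$ be a median of $P_{\tau_{i-1}}$. Then $P_{\theta'}([x^*,\infty))\ge1/2$ and $P_{\theta''}((-\infty,x^*])\ge1/2-3/12=1/4$. By (20), $p(x|\theta)\le2p(x|\theta')$ for $x\le x^*$, and $p(x|\theta)\le4p(x|\theta'')$ for $x\ge x^*$. With

$$H_{C_i}=\tfrac12F_0(\cdot\,|C_{i-1})+\tfrac12F_0(\cdot\,|C_{i+1}),$$

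we get $p(x|\theta)\le8p_{H_{C_i}}(x)$. So B2 holds with $B=8$.

*Exponential separation.* Let $U_i$ be the smallest upper set containing $\{x:p(x|\tau_{i+1})>p(x|\tau_i)\}$. By (19), $p(x|\tau_{i+1})\ge p(x|\tau_i)$ on $U_i$. Hence

$$P_{\tau_{i+1}}(U_i)-P_{\tau_i}(U_i)=v(\tau_i,\tau_{i+1})\ge a.\tag{21}$$

Let $U$ be any upper set. If $U\subset U_i$, integrate (19) over $x\in U_i\setminus U$ and $x'\in U$, and add $P_{\tau_i}(U)P_{\tau_{i+1}}(U)$ to both sides. This gives

$$P_{\tau_i}(U)\,P_{\tau_{i+1}}(U_i)\le P_{\tau_i}(U_i)\,P_{\tau_{i+1}}(U).$$

Together with (21), it implies $P_{\tau_i}(U)\le(1-a)P_{\tau_{i+1}}(U)$. If instead $U\supset U_i$, the same argument applied to complements gives $P_{\tau_{i+1}}(U^c)\le(1-a)P_{\tau_i}(U^c)$. One of these two contractions occurs at every step of the grid, so by monotonicity

$$P_{\tau_i}(U)\,P_{\tau_{i+k}}(U^c)\le(1-a)^k\qquad\text{for all }i\text{ and all }k\ge0.$$

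By (21), both $P_{\tau_{i+1}}(U_i)$ and $P_{\tau_i}(U_i^c)$ are at least $a$. With $\delta(R)=(1-a)^{R-1}/a$, we conclude that for integers $R\ge1$,

$$P_\theta(U_i^c)\le\delta(R)\ \text{ if }\theta\ge\tau_{i+R},\qquad P_\theta(U_i)\le\delta(R)\ \text{ if }\theta\le\tau_{i-R+1}.\tag{22}$$

*Verification of* B3 *and* B4. Choose an integer $R_0\ge1$ with $\delta(R_0)\le1/4$. Put $R=R_j=5^jR_0$ and

$$\Theta_j=[\tau_{-2R},\tau_{2R}),\qquad\mathcal X_j=U_{-R}\setminus U_R,\qquad\varepsilon_j=2\delta(R).$$

Then $\varepsilon_j^{1/j}\to0$, and B3 follows from the assumption on $F_0$. By (22), $P_{\tau_{3R}}(U_{5R})\le1/4$ and $P_{\tau_{3R}}(U_R)\ge3/4$, so $U_{5R}\subset U_R$. Similarly $U_{-R}\subset U_{-5R}$. Thus the $\mathcal X_j$ increase, and both parts of B4 follow from (22).

*Verification of* B5. Let $\mathscr D_j=\{C_{-4R},C_{4R}\}$. These sets have enough $F_0$-mass when $c$ is large. Let $\theta\in\Theta_j$ and $x\notin\mathcal X_{j+1}$.

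If $x\in U_{5R}$, take $\theta'\in C_{4R}$ and $A=U_{3R}\setminus U_{5R}$, which lies below $x$. If $x\notin U_{-5R}$, take $\theta'\in C_{-4R}$ and $A=U_{-5R}\setminus U_{-3R}$, which lies above $x$. In either case, (22) gives $P_\theta(A)\le\delta(R)$ and $P_{\theta'}(A)\ge1-2\delta(R)\ge1/2$. By (20), $p(x|\theta)\le\varepsilon_jp(x|\theta')$.

*The one-sided case.* Use as cells the $C_i$ with $i\ge1$, together with $C_*=\{\theta\in\Theta:\theta<\tau_1\}$. For $\theta\in C_*$ and $\theta'\in C_1$, (20) with $A=\{x_0\}$ gives $p(x|\theta)\le p(x|\theta')/P_{\tau_2}(\{x_0\})$. So B2 holds on $C_*$ with $H_{C_*}=F_0(\cdot\,|C_1)$ and a possibly larger $B$. Take $\Theta_j=\{\theta\in\Theta:\theta<\tau_{2R}\}$, $\mathcal X_j=\mathcal X\setminus U_R$ and $\mathscr D_j=\{C_{4R}\}$. The arguments above then apply, with the statements about negative indices omitted.

In both cases the conclusions follow from Corollary 7. For a two-sided grid each $\Theta_j$ is relatively compact, as weak convergence there requires. □
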